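# On the Cost of Monotonicity in the Scaled Potential Algorithm

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Anstreicher made Ye's affinely scaled potential reduction algorithm monotone in the objective, and predicted a gain when the initial lower bound is poor. We compare the two algorithms on the same problem from the same start. Suppose that the bound is at least as far from the optimal value as the starting objective is, and that the gap must be reduced to half the error in the bound or less. With bounded primal steplengths and no dual linesearch, we prove that monotonicity can multiply the number of iterations by a factor of order $\sqrt n$, and by no more. With exact primal linesearch the factor is unbounded, even on one fixed problem with eight variables. We also give a condition under which the predicted gain does occur.

## 1. INTRODUCTION

From a suitable start, the affinely scaled potential reduction algorithm of Ye (1991) [see also Freund (1991)] solves a linear program with $n$ nonnegative variables in $O(\sqrt nL)$ iterations. This improves on the bound of Karmarkar (1984) by a factor of $\sqrt n$. The primal steps may, however, increase the objective. Anstreicher (1991) replaced each such step by a centering step on the current objective flat. He showed that the guaranteed potential reduction survives, and that the dual updates become stronger. By analogy with the projective algorithm [Anstreicher (1986)], he expected a substantial gain when the initial lower bound is far below the optimal value, because centering should quickly produce a better bound.

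Later work, such as Anstreicher (1993) and Mizuno, Todd, and Tunçel (1994), shows that monotonicity is compatible with good worst-case bounds in other algorithms. There are also lower bounds for individual algorithms. Bertsimas and Luo (1997) show that $\sqrt nL$ is tight for several potential reduction methods, and Todd and Ye (1996) treat long-step primal-dual methods. Powell (1993) shows that Karmarkar's algorithm can take a number of iterations proportional to $n$ when the constraints are tangent to a circle. None of these results says what imposing monotonicity does on a given problem, and we know of no earlier comparison of that kind.

The purpose of this note is to determine how much the modification can *lose* in the situation for which it was designed. With bounded steplengths and no dual linesearch, the worst-case loss is a factor $\Theta(\sqrt n)$, the same factor that Ye's algorithm gained over Karmarkar's. Section 3 proves the upper bound. Section 4 gives three-dimensional problems on which Ye's algorithm reaches any fixed accuracy in $O(\sqrt n)$ iterations, while the monotone algorithm spends $\Omega(n)$ iterations improving neither the objective nor the bound. The idea of making iterates creep along a polygon is taken from Powell. The new point is that monotonicity alone holds them there, and that the unmodified algorithm escapes. Section 5 shows that with exact linesearch the loss has no bound in terms of $n$.

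## 2. THE TWO ALGORITHMS

Consider the problem

$$\text{LP}:\qquad \min c^Tx:\quad Ax=b,\quad x\ge0 .$$

We assume that the objective is not constant on the feasible region, and that the optimal set is nonempty and bounded. Let $z^*$ be the optimal value. A feasible $x^0>0$ and a lower bound $z^0<z^*$ are given. Fix $\nu\ge1$ and $0<\eta<0.35$, and let $q=n+\nu\sqrt n$.

An iteration begins with a feasible $x>0$, a bound $z$, and the gap $\Delta=c^Tx-z$. Let $X=\operatorname{diag}(x)$ and $\bar c=Xc$. Let $e$ be the vector of ones, and let a subscript $p$ denote projection onto the nullspace of $AX$. Both algorithms use a direction

$$d=\theta\bar c_p-e_p ,$$

and they differ only in the choice of $\theta$:

$$\text{Y}:\ \ \theta=\frac q\Delta;\qquad\qquad \text{M}:\ \ \theta=\max\Big\{\frac q\Delta,\ \hat\theta\Big\},\quad \hat\theta=\frac{e^T\bar c_p}{\|\bar c_p\|^2}.$$

Algorithm Y is Ye's. Algorithm M is the monotone version of Anstreicher (1991, Section 3), including its stronger dual update. Note that $\theta=\hat\theta$ gives $\bar c^Td=0$.

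If $\|d\|\ge\eta$, a *primal step* replaces $x$ by $X(e-\alpha d/\|d\|)$. Otherwise

$$s=X^{-1}(e+d)/\theta>0 \tag{2.1}$$

is a feasible dual slack, and a *dual step* raises $z$ to $c^Tx-x^Ts$. There is no dual linesearch.

We consider two rules for $\alpha$. With *bounded steps*, $\alpha$ is chosen in any manner from a fixed interval $[\alpha_0,\eta]$, where $\alpha_0>0$. This includes the choice $\alpha=\eta/2$ in Anstreicher (1991). With *exact linesearch*, $\alpha$ minimizes

$$F(x)=q\ln(c^Tx-z)-\sum_j\ln x_j$$

along the ray. Constants in $O(\cdot)$, $\Omega(\cdot)$ and $\Theta(\cdot)$ may depend on $\nu$, $\eta$ and $\alpha_0$.

Let $K$ be the number of steps preceding the first dual step, and let $N$ be the number of steps until $\Delta\le\epsilon$. A subscript Y or M identifies the algorithm. If $\epsilon<z^*-z^0$, then $N>K$.

We use two known facts, for which see Anstreicher (1991, (2.3) and Propositions 3.1, 3.2). First, a bounded primal step of either algorithm lowers $F$ by at least

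$$\alpha\|d\|-\frac{\alpha^2}{2(1-\alpha)}\ \ge\ \frac{\alpha_0\|d\|}5, \tag{2.2}$$

and exact linesearch does at least as well. Second, once a dual slack is available, every step lowers $G(x,s)=q\ln(x^Ts)-\sum_j\ln(x_js_j)$ by a positive constant.

For $\|v\|\le\eta$ we have the elementary estimates

$$\Big|\sum_j\ln(1+v_j)\Big|\le\sqrt n,\qquad \sum_j\big[v_j-\ln(1+v_j)\big]\le0.1 . \tag{2.3}$$

Thus $G-(q-n)\ln\Delta-n\ln n$, which is always nonnegative, is at most $0.1$ just after a dual step. If $\Delta'$ is the gap after the first dual step, it follows that

$$N\le K+O\big(1+\sqrt n\,\ln^+(\Delta'/\epsilon)\big). \tag{2.4}$$

Our examples have the form $\min\tilde c^Tu$ subject to affine inequalities $x_j(u)\ge0$, $j=1,\dots,n$. The slacks $x_j$ are the variables of LP. With $B(u)=-\sum_j\ln x_j(u)$, a primal step is $u_+=u+h\delta$, where

$$\delta=-(\nabla^2B)^{-1}(\nabla B+\theta\tilde c),\qquad \|d\|^2=\delta^T\nabla^2B\,\delta,\qquad h=\alpha/\|d\| . \tag{2.5}$$

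Here $\hat\theta$ is the value for which $\tilde c^T\delta=0$. For that value, $\delta$ is the Newton direction for $B$ on the objective flat.

## 3. LIMITS ON THE GAIN AND THE LOSS

In this section both algorithms use bounded steps. Let $D=z^*-z^0$, and call the initial bound *poor* if $D\ge c^Tx^0-z^*$. In that case the initial gap is at most $2D$. Throughout, $F$ is formed with $z=z^0$.

We begin by showing that Y always pays for a poor bound. The estimate is in the spirit of the short-step lower bounds of Nesterov and Todd (2002).

**PROPOSITION 3.1.** *If $\epsilon<D$, then $N_Y\ge K_Y+\sqrt n\,\ln(D/\epsilon)/(\nu+1)$.*

*Proof.* Suppose that Y takes a dual step at $x$, with gap $\Delta$, so that $x_js_j=\Delta(1+d_j)/q$. Suppose that $l\ge0$ primal steps then lead to $x'$. By (2.3) and the arithmetic-geometric mean inequality, the new gap is

$$s^Tx'\ge\frac nq\,\Delta\exp\Big(-\frac{l+1}{\sqrt n}\Big)\ge\Delta\exp\Big(-\frac{(\nu+1)(l+1)}{\sqrt n}\Big).$$

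The steps after the first $K_Y$ split into blocks of this kind, and the first block starts with a gap of at least $D$. ∎

Algorithm M can avoid this payment. Let $\Psi$ be the maximum of $\sum_j\ln(x_j/x_j^0)$ over feasible $x>0$ with $c^Tx\le c^Tx^0$. It is finite because the optimal set is bounded.

**PROPOSITION 3.2.** *Suppose that some feasible $\tilde x>0$ has $\sum_j\ln(\tilde x_j/x_j^0)\ge\Psi+1$, as is true whenever the feasible region is unbounded. Then for each $\epsilon>0$, $N_M$ is bounded uniformly over all poor $z^0$. Hence $N_Y/N_M\to\infty$ as $z^0\to-\infty$.*

*Proof.* The iterates of M satisfy $c^Tx\le c^Tx^0$, so $F(x^0)-F(x)\le q\ln2+\Psi$. By (2.2), $K_M=O(n+\Psi)$.

At the first dual step put $r_j=\tilde x_j/x_j$. Using (2.1), the inequality $t\ge1+\ln t$, and (2.3), we obtain

$$\theta c^T(\tilde x-x)=\sum_j(1+d_j)(r_j-1)\ge\sum_j\ln r_j-0.1\ge0.9 .$$

Therefore $\Delta'=(n+e^Td)/\theta\le2n(c^T\tilde x-z^*)$, whatever $z^0$ may be. Now apply (2.4) and Proposition 3.1. ∎

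This confirms Anstreicher's prediction when the problem is fixed and the bound deteriorates. In the other direction, any bound that Y finds limits the time that M can spend looking for one.

**PROPOSITION 3.3.** *If $z^0$ is poor and $\epsilon\le D/2$, then $N_M=O(\sqrt n\,N_Y)$.*

*Proof.* Let $s$ be the slack produced by the first dual step of Y. The gap before that step is at least $D$. Applying (2.3) to that step and to the $K_Y$ preceding ones gives

$$\sum_j\ln s_j\ge n\ln(D/q)-\sqrt n\,(K_Y+1)-\sum_j\ln x_j^0 .$$

Every feasible $x>0$ has $c^Tx-z^0\ge\max\{D,x^Ts\}$. The arithmetic-geometric mean inequality then gives

$$F(x)\ge(q-n)\ln D+n\ln n+\sum_j\ln s_j .$$

Also $F(x^0)\le q\ln(2D)-\sum_j\ln x_j^0$. Combining these three inequalities,

$$F(x^0)-F(x)\le q\ln2+\sqrt n\,(K_Y+1+\nu).$$

By (2.2), $K_M=O(n+\sqrt nK_Y)$. The gap of M never increases, so (2.4) gives $N_M-K_M=O(\sqrt n\ln(D/\epsilon))$. Proposition 3.1 shows that $\sqrt n$, $K_Y$ and $\sqrt n\ln(D/\epsilon)$ are all $O(N_Y)$. ∎

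The proof shows that $N_M-K_M=O(N_Y)$. A large loss can therefore arise only before the first dual step, which is the phase that monotonicity was meant to shorten.

## 4. A LOSS OF ORDER $\sqrt n$

Let $m$ be even, let $\omega_j=(\cos(2\pi j/m),\sin(2\pi j/m))^T$, and let $\gamma$ be a positive integer. Consider the following problem in $u\in\mathbb R^2$ and $w\in\mathbb R$:

$$\min\ u_1+w:\qquad \omega_j^Tu\le1\quad(j=1,\dots,m),\qquad -4\le w\le4 . \tag{4.1}$$

Each of the two bounds on $w$ is listed $\gamma m$ times. Thus $n=(2\gamma+1)m$ and $z^*=-5$. We start from

$$u^0=\big(0,\sqrt{1-\gamma^2/m^2}\,\big)^T,\qquad w^0=-2 .$$

The repeated bounds push $w$ toward $0$. Algorithm Y lets $w$ rise, and meanwhile $u$ moves to the middle of the polygon. Algorithm M can raise $w$ only by lowering $u_1$. This turns the push into a sideways force on $u$, and the resulting tangential steps keep $u$ next to the boundary.

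**PROPOSITION 4.1.** *There is a $\gamma$, depending only on $\alpha_0$, such that the following hold with bounded steps, for all large even $m$ and all $z^0\le-7\gamma^2$.*

*(a) $K_Y=O(\sqrt n)$, and $N_Y=O(\sqrt n\ln(|z^0|/\epsilon))$ for $\epsilon\le1$.*

*(b) The first $\Omega(n)$ steps of M are primal steps that leave the objective equal to $-2$.*

*In particular, for $z^0=-7\gamma^2$ and any fixed $\epsilon\le1$, we have $N_M/N_Y=\Theta(\sqrt n)$.*

The last assertion follows from (a), (b) and Proposition 3.3. In the proof we first fix a large $\gamma$ and then let $m\to\infty$. Estimates may depend on $\gamma$, but are uniform in $z^0$.

The barrier is $B=f(u)+\psi(w)$, where

$$f(u)=-\sum_{j=1}^m\ln(1-\omega_j^Tu),\qquad \psi(w)=-\gamma m\ln(16-w^2).$$

With $H=\nabla^2f(u)$ and $e_1=(1,0)^T$, the formulas (2.5) become

$$\delta u=-H^{-1}(\nabla f+\theta e_1),\qquad \delta w=-\frac{\psi'+\theta}{\psi''},\qquad \|d\|^2=\delta u^TH\,\delta u+\psi''\,\delta w^2 .$$

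Before the first dual step we have $\Delta\ge6\gamma^2$. Since $q\le6\gamma m$ for large $m$, it follows that

$$q/\Delta\le m/\gamma,\qquad q/\Delta^2\le m/100 . \tag{4.2}$$

We need the radial and tangential parts of $\delta u$. For $u=r(\cos\phi,\sin\phi)^T$ with $\frac12\le r<1$, put

$$\sigma=\sqrt{1-r^2},\qquad\kappa=m\sigma,\qquad\tau=\theta/m .$$

Let $R$ be the matrix with columns $\sigma^2(\cos\phi,\sin\phi)^T$ and $\sigma(-\sin\phi,\cos\phi)^T$, and write $\delta u=Ra$. The radius $r_+$ after a primal step satisfies

$$1-r_+^2=\sigma^2\big[1-2hra_1-h^2(\sigma^2a_1^2+a_2^2)\big]. \tag{4.3}$$

**LEMMA 4.2.** *There are absolute constants $C$ and $\kappa_0$ such that, for $\kappa\ge\kappa_0$,*

$$\Big|a_1+\frac{r+\tau\sigma(1+\sigma)\cos\phi}{1+\sigma-\sigma^2}\Big|\le\frac{C(1+\tau)}\kappa,\qquad \big|a_2-\tau(1+\sigma)\sin\phi\big|\le\frac{C(1+\tau)}\kappa,$$

*and $\kappa\|a\|^2/4\le\delta u^TH\,\delta u\le2\kappa\|a\|^2$.*

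*Proof.* Let $t_j=2\pi j/m-\phi$ and

$$v(t)=\frac{(\sigma^2\cos t,\ \sigma\sin t)^T}{1-r\cos t}.$$

Then $R^T\nabla f=\sum_jv(t_j)$ and $R^THR=\sum_jv(t_j)v(t_j)^T$. The entries of $v$ and $vv^T$ are at most $4$ in absolute value. They are also rational functions of $\tan(t/2)$ of bounded degree, so their total variations over a period are bounded by an absolute constant. Each sum therefore differs by a bounded amount from $m/2\pi$ times the corresponding integral.

Those integrals are found by differentiating

$$-\frac m{2\pi}\int_0^{2\pi}\ln(1-r\cos t)\,dt=-m\ln\frac{1+\sigma}2$$

as a function of $u$. The result, with absolutely bounded errors, is

$$R^T\nabla f=\frac\kappa{1+\sigma}\begin{pmatrix}r\\0\end{pmatrix}+O(1),\qquad R^THR=\frac\kappa{1+\sigma}\begin{pmatrix}1+\sigma-\sigma^2&0\\0&1\end{pmatrix}+O(1).$$

The main diagonal terms lie in $[\kappa/2,\kappa]$, and $\theta R^Te_1=\kappa\tau(\sigma\cos\phi,-\sin\phi)^T$. Solving $R^THR\,a=-R^T(\nabla f+\theta e_1)$ gives the lemma. ∎

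*Proof of Proposition 4.1(a).* We consider only the steps before the first dual step. The polygon slacks are at most $2$ and $\psi''\ge\gamma m/8$, so $\nabla^2B\succeq(m/8)I$. Every step thus has Euclidean length at most $m^{-1/2}$. If $|w|\ge1$, then $|\psi'|>\theta$ by (4.2), and $w$ moves toward $0$. Hence $|w|\le2$ throughout.

Suppose that $r\ge\frac12$ and $\kappa\ge\gamma$, as is true initially. Since $\tau\le1/\gamma$ and $\gamma$ is large, Lemma 4.2 gives

$$-2\le a_1\le-\tfrac13,\qquad |a_2|\le1 .$$

Then $\|d\|\ge\sqrt\gamma/6$, so the step is primal and $h\le6/\sqrt\gamma$. By (4.3),

$$\sigma_+^2\ge\sigma^2(1+h/3-5h^2)\ge\sigma^2(1+h/4),$$

and so $\sqrt{\sigma_+}\ge\sqrt\sigma\,(1+h/20)$. In particular $r$ decreases and $\kappa\ge\gamma$ persists. Summing over the initial steps that start with $r\ge\frac12$, and using $\sigma\le1$, we find

$$\sum h\sqrt\sigma\le20 . \tag{4.4}$$

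Next let $\rho=\partial F/\partial w=\psi'+q/\Delta$, so that $\psi''\delta w=-\rho$. We have

$$\partial\rho/\partial w=\psi''-q/\Delta^2,\qquad \partial\rho/\partial u_1=-q/\Delta^2 .$$

Along a step $\psi''$ changes by a factor $1+o(1)$, and $\|\delta u\|\le3\sigma$. By (4.2) and the mean value theorem,

$$|\rho_+|\le(1-h/2)|\rho|+mh\sigma .$$

Initially $|\rho|=O(m)$, so summing and using (4.4) gives $\sum h|\rho|=O(m)$. But each of these steps satisfies

$$\alpha_0\le h\|d\|\le h\sqrt{10m\sigma}+h|\rho|\sqrt{8/m}.$$

Summing once more, we see that $r<\frac12$ after $O(\sqrt m)$ steps.

From then on the iterates stay in the convex set $U=\{\|u\|\le0.6,\ |w|\le2\}$, because steps are short and $r$ decreases whenever $r\ge\frac12$. On $U$ we have $\|\nabla F\|=O(m)$ and $\|\nabla^2B\|=O(m)$. By (4.2) we also have $\nabla^2F\succeq(m/10)I$. Therefore $E=F-\min_UF$ satisfies

$$E=O(m),\qquad E\le5\|\nabla F\|^2/m=O(\|d\|^2).$$

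By (2.2), each primal step lowers $E$ by $\Omega(\sqrt E)$, and hence lowers $\sqrt E$ by a positive constant. There are only $O(\sqrt m)$ such steps. This proves $K_Y=O(\sqrt n)$. The bound on $N_Y$ follows from (2.4), since $\Delta'\le5+|z^0|$. ∎

*Proof of Proposition 4.1(b).* Write $r=\|u\|$, which may now exceed $1$. Suppose that no dual step has occurred, that $|u_1|\le\frac12$, and that

$$u_1+w=-2,\qquad 1-r^2\le4\gamma^2/m^2 . \tag{4.5}$$

All of this holds initially. We show that the next step is primal, preserves (4.5), and moves $u$ by $O(1/m)$. It then takes $\Omega(m)$ steps for $|u_1|$ to exceed $\frac12$, which proves (b).

*The step is short.* Let $\xi=1-\omega_i^Tu$ be the smallest polygon slack. Then

$$1-r\le\xi\le1-r\cos(\pi/m)\le\max\{1-r^2,0\}+5/m^2 , \tag{4.6}$$

so $\xi=O(m^{-2})$. Every point $u'$ of the ellipse $(u'-u)^TH(u'-u)\le1$ lies in the polygon and has $1-\omega_i^Tu'\le2\xi$. Consequently

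$$\|u'-\omega_i\|^2\le\tan^2(\pi/m)+4\xi=O(m^{-2}).$$

Thus $\|H^{-1}\|=O(m^{-2})$, and a bounded step moves $u$ by $O(1/m)$.

*The objective does not change.* Since $\nabla f^TH^{-1}\nabla f\le m$, we have $\|H^{-1}\nabla f\|=O(m^{-1/2})$. Also $w\in[-\frac52,-\frac32]$, so $\psi''=\Theta(m)$ and $0.21\gamma m\le-\psi'\le0.52\gamma m$. Solving $\delta u_1+\delta w=0$ for $\theta$ gives

$$\hat\theta=-\frac{\psi'/\psi''+e_1^TH^{-1}\nabla f}{1/\psi''+e_1^TH^{-1}e_1}=(1+o(1))\,|\psi'| .$$

By (4.2), M takes $\theta=\hat\theta$, and $\gamma/5\le\tau\le\gamma$.

*The step is primal.* Let $S=\sum_j(1-\omega_j^Tu)^{-1}\ge1/\xi=\Omega(m^2)$. Then $u^T\nabla f=S-m$ and $(u^THu)^{1/2}\le S+m$. By the Cauchy–Schwarz inequality,

$$\|d\|\ge\frac{u^T(\nabla f+\theta e_1)}{(u^THu)^{1/2}}\ge\frac{S-m-\theta}{S+m}=1-o(1)>\eta .$$

*The iterate stays near the boundary.* Suppose first that $1-r^2<\gamma^2/m^2$. A bounded step multiplies each slack by at most $1.35$, so (4.6) gives

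$$1-r_+^2\le2(1-r_+)\le2.7\,\xi\le2.7(\gamma^2+5)/m^2\le4\gamma^2/m^2 .$$

Otherwise $\gamma\le\kappa\le2\gamma$. In this case $(1+\tau)/\kappa\le2$, $\tau\sigma=o(1)$ and $|\sin\phi|\ge\frac45$. For large $\gamma$, Lemma 4.2 yields

$$|a_1|\le C':=2+2C,\qquad \gamma/10\le|a_2|\le2\gamma .$$

Moreover $\psi''\delta w^2=\psi''\delta u_1^2=O(1/m)$. Therefore $\|d\|^2\le25\gamma^3$, and

$$ha_2^2\ge\alpha_0\sqrt\gamma/500 .$$

Since $C'$ is absolute, we may choose $\gamma$ so that the right side is at least $2C'$. Then (4.3) gives $1-r_+^2\le1-r^2$. In both cases (4.5) is preserved. ∎

Proposition 3.2 applies to (4.1), with $\tilde x$ the slack vector at the origin. Indeed, $f\ge f(0)=0$, and $w\le-1$ whenever the objective is at most $-2$. So M does win on this problem once the bound is poor enough. By Proposition 4.1, for fixed $\epsilon\le1$ it cannot do so until $\ln|z^0|$ is of order $\sqrt n$.

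## 5. EXACT LINESEARCH

It is natural to ask whether a linesearch removes the loss. In fact it destroys the guarantee of Proposition 3.3. Consider the problem

$$\min\ 5u_1+2u_2-u_3:\qquad 0\le u_i\le1\quad(i=1,\dots,4), \tag{5.1}$$

for which $n=8$ and $z^*=-1$. We start from $u^0=\beta e$, near the nonoptimal vertex $0$, and let $\beta\downarrow0$. Limits of this kind were used by Megiddo and Shub (1989) to study other interior algorithms.

**PROPOSITION 5.1.** *Let both algorithms use exact linesearch on (5.1). For every sufficiently negative fixed $z^0$, we have $K_Y=1$ for all small $\beta$, while $K_M\to\infty$ as $\beta\downarrow0$. For any fixed $\epsilon\le1$, $N_Y$ remains bounded and $N_M\to\infty$.*

*Proof.* Now let $\psi(t)=-\ln t-\ln(1-t)$ and $\tilde c=(5,2,-1,0)^T$. Then

$$B=\sum_i\psi(u_i),\qquad \delta_i=-\frac{\psi'(u_i)+\theta\tilde c_i}{\psi''(u_i)} .$$

At $u^0$, algorithm Y has $\delta_i=\beta(1+O(\beta))$ and $\|d\|\to2$. It takes a primal step along a ray that passes within $O(\beta)$ of the minimizer $e/2$ of $B$. On the cube, $F=q\ln|z^0|+B+O(1/|z^0|)$ uniformly. Hence

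$$B(u^1)\le B(e/2)+O(\beta+1/|z^0|).$$

For large $|z^0|$ and small $\beta$, the point $u^1$ is close to $e/2$ and $\theta$ is close to $0$, so $\|d\|<\eta$ there. Thus $K_Y=1$, and (2.4) bounds $N_Y$ independently of $\beta$.

At $u^0$, algorithm M has $\hat\theta=-\psi'(\beta)/5\to\infty$ and $\|d\|\to\sqrt{70}/5$. It takes a primal step along a direction that is exactly proportional to

$$e-\tilde c/5=(0,3,6,5)^T/5 .$$

The coordinate $u_1$ is left behind at $\beta$.

On the flat $\tilde c^Tu=6\beta$, use the coordinates $y=u_1/\beta$ and $v=(u_2,u_4)$, so that $u_3=2v_1+\beta(5y-6)$. As $\beta\downarrow0$, the function $B+\ln\beta$ converges to

$$B_0(y,v)=-\ln y+g(v),\qquad g(v)=\psi(v_1)+\psi(2v_1)+\psi(v_2).$$

The convergence is locally uniform, with derivatives, on $y>0$, $v\in(0,\frac12)\times(0,1)$. The first iterate tends to $(1,v^1)$, where $v^1$ minimizes $g$ on the ray through $(3,5)$. This is not the minimizer $v^*$ of $g$, because $v_2^*=\frac12$ and $\partial g/\partial v_1=-5/21$ at $(0.3,0.5)$.

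Apply Newton's method with exact linesearch to $B_0$, starting from $(1,v^1)$. The direction is $(y,\delta v)$, where $\delta v$ is the Newton direction for $g$. The Newton decrement is at least $1$. If $v\ne v^*$, then $\delta v\ne0$, so the linesearch has a unique minimizer $h>0$, and

$$\nabla g(v_+)^T\delta v=\frac1{1+h}\ne0 .$$

Hence $v_+\ne v^*$, and this limiting orbit is infinite.

Write $B_0=-\sum_{i=1}^7\ln l_i$, with the $l_i$ affine. The linesearch condition is $\sum_il_i/l_i^+=7$, so no $l_i$ shrinks by more than a factor of $7$ in a step. Since $g$ is separable, $v_1$ always moves in the direction of $v_1^*$, though it may overshoot. It follows that $v_1$ stays in a compact interval $J\subset(0,\frac12)$.

We must check that monotonicity is binding along this orbit. Let

$$\chi(t)=-\frac{\psi'(t)}{\psi''(t)}=t-\frac t{1/t-2+2t}.$$

As $\beta\downarrow0$, and locally uniformly in $(y,v)$,

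$$\hat\theta\to\frac{2\chi(v_1)-\chi(2v_1)}{4/\psi''(v_1)+1/\psi''(2v_1)} .$$

The numerator is positive, because $1/(2t)+4t<1/t+2t$ for $0<t<\frac12$. The limit is therefore at least some $\theta_0>0$ on $J$. Take $z^0$ so negative that $q/(z^*-z^0)<\theta_0$.

Now induct on $k$. Suppose that the $k$th iterate of M lies on the flat for small $\beta$ and tends to the $k$th point of the orbit. Then for small $\beta$ we have $\theta=\hat\theta$ and $\|d\|>\eta$. The next step is thus a Newton step for $B$ on the flat, with exact linesearch. Its direction converges to that for $B_0$. Its steplength also converges, by convexity and the uniqueness of the limiting minimizer. This completes the induction, and shows that $N_M>K_M\to\infty$. ∎

These are worst-case results, and the constant $\gamma$ in Section 4 is very large. Both examples start far from the central path, so they do not conflict with the $O(\sqrt nL)$ bound, which assumes a suitably small initial potential. They do show that the stronger dual update of the monotone algorithm is an advantage only at a common iterate. Over a whole run, refusing to let the objective rise can greatly delay the first dual update.
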